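# A $2^{\Omega(\sqrt n)}$ lower bound for high-accuracy derivative-free solution of equations that are accretive in an unknown norm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Lipschitz monotone equations in $\mathbb R^n$ can be solved with a number of function values polynomial in $n$ and $\log(1/\varepsilon)$. We prove that this fails when monotonicity is replaced by accretivity in a norm that the solver does not know. For large $n$ and $\varepsilon\le2^{-Cn^{3/2}}$, every randomized method needs $2^{c\sqrt n}$ evaluations in the worst case to reach residual $\varepsilon$. This holds even for $F=I-T$, where $T$ maps into the unit ball and is a $(1-\varepsilon)$-contraction in a norm within a factor $\sqrt n$ of the Euclidean norm. No restriction is placed on search directions, storage or arithmetic.

**KEYWORDS:** nonlinear equations, accretive mapping, derivative-free method, contraction, oracle complexity

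**MSC2010:** 65H10 47H06 47H10 68Q17

## INTRODUCTION

Derivative-free methods for the problem

$$F(x)=0,\qquad x\in\Omega, \tag{1}$$

with $\Omega\subseteq\mathbb R^n$ closed and convex, are usually analysed for monotone $F$. Monotonicity is the Euclidean case of a more general property. The map $F$ is *accretive* in a norm $\|\cdot\|_*$ if

$$\|x-y+t(F(x)-F(y))\|_*\ge\|x-y\|_*\qquad\forall x,y\in\mathbb R^n,\ t\ge0 .$$

In particular, $I-T$ is accretive whenever $T$ is nonexpansive.

The general case arises in practice without being announced. Cao [1] proves convergence of a three-term variant of the hyperplane projection method [2] for monotone equations. The method also solves Problem 4.4 of [1], which is not monotone: at the starting point $(3,\dots,3)$, the symmetric part of the Jacobian has leading minor $(1+\cos3)(2+\cos3)-\frac14<0$. That problem is accretive in the maximum norm, because the Jacobian of $I-F/3$ is nonnegative with row sums at most one. Picard iteration exploits a contracting norm without being told what it is. Can a fast method do the same?

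For specified norms, fast methods exist. Ellipsoid methods need $\mathrm{poly}(n,\log(1/\varepsilon))$ evaluations for Euclidean contractions [3, 4] and under the Minty condition [5]. Chen, Li and Yannakakis [6] obtained a polynomial query bound in the maximum norm, and Haslebacher et al. [7] did so in every $\ell_p$ norm. See [8] for polynomial time when $p$ is even, and [9] for lower bounds in $\ell_p$. The exponential lower bound of Hirsch, Papadimitriou and Vavasis [10] allows expansive maps, and the CLS-completeness of Banach's theorem [11] concerns general metrics. We know of no published lower bound exponential in a power of $n$ for contractions in a norm.

In this paper we prove such a bound (Theorem 2). If the norm is unknown, then $2^{c\sqrt n}$ evaluations are necessary for $(1-\varepsilon)$-contractions at accuracy $\varepsilon\le2^{-Cn^{3/2}}$. Polynomially many suffice for the same maps if the norm is disclosed (Remark 3).

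The hard map is built on a binary tree of height $k$. Each node has a clock that runs in a secret direction. The direction stays hidden until the left subtree has stopped moving. Running the clock then erases the left subtree and starts the right one. The main difficulty is to let the two subtrees share almost all their dimensions. We achieve this by reading the progress of the left subtree through a secret random sketch with $O(k)$ rows, and placing the right subtree in its kernel. Thus $2^k-1$ consecutive secrets fit into dimension $O(k^2)$.

Hiding directions at random is a standard device [12, 13]. The erasing schedule resembles reversible pebbling [14], and our level-set decomposition is the one behind the Lovász extension [15].

Below, $\|\cdot\|$ is the Euclidean norm, $\Pi_W$ is the orthogonal projection onto $W$, and $C,C_0,C_1,\dots$ are absolute constants.

## CONSTRUCTION

Let $n$ be large and $k=\lfloor10^{-5}\sqrt n\rfloor$. For $0\le j\le k$ set

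$$d=4k+2,\quad m=100k,\quad K=8^k,\quad \ell_j=16^{kj},\quad\Lambda_j=100^j\ell_j,$$

$$\eta_j=3^{-k-1}\Lambda_k^{-1}(6d^3)^{-j},\qquad\zeta=2^{-C_1k^2},\qquad\varepsilon_j=\zeta^{2j}.$$

A quantity is *negligible* if its size is at most $\zeta2^{Ck^2}$, with $C$ independent of $C_1$. We take $C_1$ so large that each of the finitely many such bounds below is less than $\eta_k/K$.

Take the complete binary tree whose nodes have heights $1,\dots,k$. The children of $v$ are $v0$ and $v1$. Nodes of height 1 are given *dummy* children of height 0. We write $w\preceq v$ if $w$ is a non-dummy node of the subtree rooted at $v$. If $v$ has height $j$, then $\ell_v,\Lambda_v,\varepsilon_v$ stand for $\ell_j,\Lambda_j,\varepsilon_j$.

Each node has a *clock* $g_v\in[0,3]$ and a *leash* $\lambda_v\in[0,4]$. Dummies have only a leash. Leashes propagate by

$$\lambda_{v0}=4\big(\min(\lambda_v,1)-\min(g_v,1)\big)_+,\qquad\lambda_{v1}=4(g_v-2)_+ . \tag{2}$$

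A *state at $v$* consists of $\lambda_v$ and clocks satisfying $0\le g_w\le(\lambda_w-1)_+$ for all $w\preceq v$. It is *saturated* if all these upper bounds are attained. Put $\chi(g)=\min\{1,(g-1)_+\}$ and $\chi_v=\chi(g_v)$.

**Remark 1** The following facts come directly from (2).

* If $\lambda_v=0$, all clocks and leashes in the subtree of $v$ vanish.
* $\lambda_{v0}>0$ implies $g_v<1$, and $\lambda_{v1}>0$ implies $g_v>2$. So the nodes with positive leash form a path, which contains all positive clocks.
* In a saturated state with $\lambda_v=4$, the clocks at $v,v1,v11,\dots$ equal 3.

Let $D=\{(\lambda,g):0\le\lambda\le4,\ 0\le g\le(\lambda-1)_+\}$ and $O=D\cap\mathbb Z^2$. Triangulate $D$ by the lines on which $\lambda$, $g$ or $\lambda-g$ is an integer. Let $h_o$, $o\in O$, be the piecewise affine hat functions. The map

$$\pi(\lambda_v,g_v)=\big(1-\chi_v,\ (1-\chi_v)(4-\lambda_{v0}),\ \chi_v,\ \chi_v(4-\lambda_{v1}),\ g_v\big)$$

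is affine on each cell, because $\chi_v\lambda_{v0}=(1-\chi_v)\lambda_{v1}=0$. We measure progress in $D$ by

$$S(\lambda,g)=200\lambda-20\lambda^2+20g-g^2-(\lambda-g)^2 .$$

**Lemma 1** *There are absolute constants $\kappa,C_0>0$ with the following property. Fix $(\lambda,g)\in D$. For each $\beta:O\to[-\kappa,\kappa]$ there are $\nu_0\in[-C_0,C_0]$ and $\nu_1,\nu_2\in[0,C_0]$, depending continuously on $\beta$, such that*

$$\nu_0-\nu_1(4-\lambda_o)+\nu_2g_o\ge S(o)+\beta(o)\qquad\forall o=(\lambda_o,g_o)\in O,$$

*with equality when $h_o(\lambda,g)>0$. Moreover, $\nu_2=0$ if $g=(\lambda-1)_+$, and $\nu_2\ge1$ otherwise.*

*Proof:* If $g<(\lambda-1)_+$, interpolate $S+\beta$ on a triangle containing $(\lambda,g)$. For $\beta=0$, this replaces each square in $S$ by its chord between consecutive integers. Hence the inequality is strict at all other points of $O$, and $\nu_1\ge53$, $\nu_2\ge18$.

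If $g=(\lambda-1)_+$, interpolate by a function of $\lambda$ alone on an edge of the upper boundary containing the point. The values of $S$ along that boundary are $0,179,338,455,530$, an increasing and strictly concave sequence. Also, $S$ increases strictly with $g$ on $O$. So for $\beta=0$ the remaining inequalities are again strict and $\nu_1>0$.

There are finitely many cells, so these properties persist for small $\beta$. □

Give each node five auxiliary coordinate axes, orthogonal to $\mathbb R^n$ and to the axes of all other nodes. The next procedure is started at the root with $W_{\rm root}=\mathbb R^n$. We write $Y_v$ for the sum of $W_v$ and the axes of all $w\preceq v$.

The procedure produces finite sets $V_v$ of *atoms*. An atom $i$ carries numbers $\mu(i),\delta(i),s(i)$ and vectors $a(i)\in Y_v$, $b(i)\in W_v$. It also has a weight $p_i\ge0$, which is a function of the state at $v$.

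**Algorithm 1 (data at a node $v$ of height $j$, given $W_v$)**

**Step 0:** If $j=0$, return two atoms with weights $1-\lambda_v/4$ and $\lambda_v/4$, and with $\delta=4$ and $\delta=0$ respectively. Both have $\mu=1$, $s=-\delta$ and $a=b=0$.

**Step 1:** Draw a uniformly random subspace $P_v\subset W_v$ of dimension $10^4m$. Run the procedure at $v0$ with $W_{v0}=W_v\cap P_v^\perp$.

**Step 2:** Let $\omega_v$ be a vector of length $\ell_j$ on one further orthogonal axis. Draw the *secret* of $v$, which consists of two independent, uniformly random objects:

* an isometry $(e_v,J_v):\mathbb R\times\mathbb R^m\to P_v$, whose range we call $U_v$;
* a linear map $H_v:Y_{v0}\oplus\mathbb R\omega_v\to\mathbb R^m$ with orthonormal rows.

For $i\in V_{v0}$ put $z(i)=H_v(a(i)+b(i)+\mu(i)\omega_v)$.

**Step 3:** Run the procedure at $v1$ with $W_{v1}=W_{v0}\cap\ker H_v$.

**Step 4:** Form the set of *letters* $O\sqcup V_{v0}\sqcup V_{v1}\sqcup\{*\}$ with the following data. Five-tuples, including $\pi(o)$, lie on the axes of $v$.

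| letter | $p^\circ$ | $\mu^\circ$ | $\delta^\circ$ | $s^\circ$ | $a^\circ$ | $b^\circ$ |
|---|---|---|---|---|---|---|
| $o\in O$ | $h_o(\lambda_v,g_v)$ | $\frac23-\frac{g_o}9$ | $4-\lambda_o$ | $\ell_jS(o)$ | $\ell_j(g_oe_v-\pi(o))$ | $-\zeta\chi(g_o)J_vH_v\omega_v$ |
| $i\in V_{v0}$ | $(1-\chi_v)p_i$ | $\mu(i)/3$ | 0 | $s(i)$ | $a(i)+\ell_j(\mu(i),\delta(i),0,0,0)$ | $b(i)$ |
| $i\in V_{v1}$ | $\chi_vp_i$ | $\mu(i)/3$ | 0 | $s(i)$ | $a(i)+\ell_j(0,0,\mu(i),\delta(i),0)$ | $b(i)$ |
| $*$ | $\Lambda_jg_v$ | $1/(9\Lambda_j)$ | 0 | 0 | $\ell_j(0,0,0,0,1/\Lambda_j)$ | 0 |

**Step 5:** The atoms of $v$ are the nonempty sets $I$ of at most $d$ letters. Let $p_I$ be the length of $\{\gamma>0:\{i:p^\circ_i>\gamma\}=I\}$. Obtain $\mu(I),\delta(I),a(I)$ by summing $\mu^\circ,\delta^\circ,a^\circ$ over $I$, and set

$$s(I)=\sum_{i\in I}s^\circ(i)+2d\eta_j|I|^2,\qquad b(I)=\sum_{i\in I}b^\circ(i)+\mathbf 1_{*\in I}\sum_{i\in I\cap V_{v0}}\big(\zeta^2s(i)e_v-\zeta J_vz(i)\big).$$

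Every $W_v$ has dimension at least $n/2$. The weights and the numbers $\mu,\delta,s$ do not depend on the random draws. For a state at $v$, define

$$\sigma_v=\zeta^2\sum_{i\in V_{v0}}p_i^\circ s(i),\qquad y_v=\ell_vg_v+\sigma_v,$$

$$E_v=\ell_vg_ve_v+\sum_{i\in V_{v0}}\min(p_i^\circ,\Lambda_vg_v)\big(\zeta^2s(i)e_v-\zeta J_vz(i)\big)-\zeta\chi_vJ_vH_v\omega_v ,$$

and $E^v=\sum_{w\preceq v}E_w$. Note that $E_v\in U_v$, and that $E_v=0$ when $g_v=0$.

Call $v$ itself *live*. If $w$ is live, call $w0$ live when $\chi_w<1$, and $w1$ live when $\chi_w>0$.

**Lemma 2** *Let $v$ have height $j$.*

*(i) A state at $v$ has at most $2j$ live non-dummy nodes. At most $d$ letters and at most $d$ atoms have positive weight. Moreover,*

$$\sum_{V_v}p_i\mu(i)=1,\qquad\sum_{V_v}p_i\delta(i)=4-\lambda_v,\qquad\sum_{V_v}p_i(a(i)+b(i))=E^v. \tag{3}$$

*(ii) Every atom satisfies $\eta_0\le\mu\le d^j$, $0\le\delta\le12\mu$ and $|s|,\|a\|\le2000\ell_j\mu$. Its vector $b$ is negligible.*

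*(iii) Consider two states with the same $\lambda_v$. Write $\Delta$ for differences and $\rho=\max_w\ell_w|\Delta g_w|$. At each $w\preceq v$,*

$$\ell_w|\Delta\lambda_w|\le\rho/3,\qquad(\ell_w/\Lambda_w)|\Delta p^\circ_i|\le0.06\rho\quad(i\in V_{w0}).$$

*The functions $\sigma_w$ and $E_w-\ell_wg_we_w$ are negligible, and so are their Lipschitz constants with respect to $\rho$.*

*Proof:* (i) The live nodes follow one path until some $w$ has $0<\chi_w<1$. Both children of such a $w$ have leash zero, so there is no further branching. A live node adds at most four letters of positive weight to those inherited from its children, and only one if its leash is zero. Step 5 does not increase the count. This gives the bound $4j+2$. Next,

$$\sum_{I\ni i}p_I=p^\circ_i,\qquad\sum_{I\ni i,*}p_I=\min(p_i^\circ,\Lambda_jg_v).$$

Hence (3) follows by induction from the table. The coordinates on the axes of $v$ cancel because $\sum_oh_o\pi(o)=\pi(\lambda_v,g_v)$. Remark 1 gives $\chi_vE^{v0}=(1-\chi_v)E^{v1}=0$.

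(ii) Use induction, with $\mu^\circ(o)\ge1/3$, $|S(o)|\le530$, $\ell_j/\ell_{j-1}=16^k$ and $2d^3\eta_j\le\eta_0$. For $b$, each level multiplies the previous bound by at most $2d$ and adds a negligible term.

(iii) By (2), the leash of a child changes by at most $4|\Delta\lambda_w|+4|\Delta g_w|$. This gives the first bound, even for arbitrary clocks in $[0,3]$.

The level sets in Step 5 differ only for $\gamma$ in a set of length at most $\|\Delta p^\circ\|_1$. So $\|\Delta p\|_1\le2\|\Delta p^\circ\|_1$. At height $h$ we also have $\|p\|_1\le3\Lambda_h$.

We claim that $\|\Delta p\|_1\le5\cdot100^h\rho$ at height $h$. This is clear for $h=0$. Inductively, the letters from each child contribute at most

$$(5\cdot100^{h-1}+3\Lambda_{h-1}/\ell_h)\rho\le6\cdot100^{h-1}\rho$$

to $\|\Delta p^\circ\|_1$. The letters in $O$ contribute at most $\rho$, and $*$ contributes at most $100^h\rho$. This proves the claim and the second bound. The last assertion now follows from (i) and (ii). □

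We next define how a point $x\in\mathbb R^n$ determines a state. Call $\psi\in\mathbb R^m$ *admissible* at $v$ if

$$\|\psi\|\le K,\qquad\langle\psi,z(i)\rangle\ge s(i)\quad\forall i\in V_{v0}.$$

Let $\mathcal F_v$ consist of the affine functions

$$f(x)=\langle e_v+\xi,x\rangle+\big\langle\psi,\ \zeta J_v^{\mathrm T}x+\zeta^2H_v(\Pi_{W_{v0}}x+\omega_v)\big\rangle, \tag{4}$$

where $\psi$ is admissible, $\xi\in P_v\cap U_v^\perp$ and $\|\xi\|\le1/4$. The gradient $\nabla f$ lies in $W_v$ and differs negligibly from $e_v+\xi$, so $\|\nabla f\|\le2$. Put $r_v(x)=\min_{f\in\mathcal F_v}f(x)$, with $r_v\equiv+\infty$ if $\mathcal F_v$ is empty.

Let $G_v(x,\lambda)$ be the state at $v$ with $\lambda_v=\lambda$ that solves

$$\ell_wg_w=\operatorname{median}\{0,\ r_w(x)+\varepsilon_w-\sigma_w,\ \ell_w(\lambda_w-1)_+\},\qquad w\preceq v. \tag{5}$$

**Remark 2** This state exists and is unique. Extend each $\sigma_w$ to all clock vectors with entries in $[0,3]$, keeping its Lipschitz constant. By Lemma 2(iii), (5) is then the fixed point equation of a contraction for $\rho$, and its solution is a state. By uniqueness, its restriction to the subtree of $w$ is $G_w(x,\lambda_w)$. Also,

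$$g_w<(\lambda_w-1)_+\quad\Longrightarrow\quad r_w(x)+\varepsilon_w\le y_w. \tag{6}$$

Finally, write $E=E^{\rm root}$ and $G(x)=G_{\rm root}(x,4)$, and define

$$T(x)=E(G(x)).$$

## NONEXPANSIVENESS

The terms involving $J_v$ were chosen to produce the following identity.

**Lemma 3** *For every state at $v$ and every $f\in\mathcal F_v$,*

$$f(E^v)=y_v+\zeta^2\sum_{i\in V_{v0}}(p^\circ_i-\Lambda_vg_v)_+\big(\langle\psi,z(i)\rangle-s(i)\big)\ \ge\ y_v. \tag{7}$$

*Proof:* Since $H_vE^{v1}=0$, (3) gives $H_v(\Pi_{W_{v0}}E^v+\omega_v)=\sum_ip_i^\circ z(i)+\chi_vH_v\omega_v$. The other terms of (4) see only $E_v$. Substituting the definition of $E_v$ gives the identity. Admissibility gives the inequality. □

We use two standard estimates.

* For a fixed unit vector $u\in\mathbb R^N$ and a uniformly random $q$-dimensional subspace $P$, $\Pr(\|\Pi_Pu\|^2>16q/N)\le e^{-q}$ [16].
* The singular values of a standard Gaussian $N\times q$ matrix, $N\ge q$, lie between $\sqrt N-\sqrt q-t$ and $\sqrt N+\sqrt q+t$. Each bound fails with probability at most $e^{-t^2/2}$ [17].

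**Assumption A** For every node $v$, every chain $\mathcal C$ of nodes incomparable with $v$, and all $\gamma_w\in[-1,1]$, we have $\|\Pi_{P_v}\sum_{w\in\mathcal C}\gamma_we_w\|\le1/10$.

**Lemma 4** *Assumption A holds with probability at least $1/2$.*

*Proof:* By convexity it suffices to take $\gamma_w=\pm1$, which leaves at most $12^k$ cases. In each case, $v$ and $\mathcal C$ lie in the two different subtrees of some node $u$. Given $W_{u0}$ and $W_{u1}$, the draws in these subtrees are independent, and each law is invariant under the orthogonal group of its own space. Thus $P_v$ is uniform in a space of dimension at least $n/2$ and is independent of the sum.

Along a chain the $e_w$ are orthonormal. So the squared projection is at most $32\cdot10^4mk/n<1/100$, except with probability $e^{-10^4m}$. A union bound finishes the proof. □

**Theorem 1** *Under Assumption A, $T$ is nonexpansive in the norm*

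$$\|x\|_\diamond=\max\Big\{\frac{\|x\|}{3k},\ \sup_v\sup_{f\in\mathcal F_v}|\langle\nabla f,x\rangle|\Big\}\le2\|x\| .$$

*Proof:* Compare the states $G(x)$ and $G(x')$, and assume $\rho>0$. Lemma 2(iii) gives $\|\Delta y\|_\infty\ge0.9\rho$. By (5), $y_w$ is the median of $\sigma_w$, $r_w+\varepsilon_w$ and $\sigma_w+\ell_w(\lambda_w-1)_+$. Hence $|\Delta y_w|\le\max\{\|x-x'\|_\diamond,\rho/2\}$, and therefore

$$\|\Delta y\|_\infty\le\|x-x'\|_\diamond .$$

It remains to prove $\|\Delta E\|_\diamond\le\|\Delta y\|_\infty$. At most $2k$ terms $E_w$ change, so $\|\Delta E\|\le3k\|\Delta y\|_\infty$. Now fix $f\in\mathcal F_v$. For a proper ancestor $w$ of $v$, the vector $E_w$ is orthogonal to $\nabla f$. There are three cases.

*Case 1: in both states, all clocks at nodes incomparable with $v$ vanish.* Then $f(E)=f(E^v)$. Restrict the sum in (7) to the at most $2d$ letters that have positive weight in either state. Put $\gamma_i=\zeta^2(\Lambda_v/\ell_v)(\langle\psi,z(i)\rangle-s(i))\ge0$. Then

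$$f(E)=\Big(1-\sum_i\gamma_i\Big)y_v+\sum_i\gamma_i\max\Big\{y_v,\ \sigma_v+\frac{\ell_v}{\Lambda_v}p_i^\circ\Big\}.$$

The sum of the $\gamma_i$ is negligible, so this is a convex combination. By Lemma 2(iii), each function in it changes by at most $\|\Delta y\|_\infty$.

In the other two cases, one state has $g_w>0$ for some $w$ incomparable with $v$. In that state $\lambda_v=0$.

*Case 2: $\lambda_v=0$ in the other state too.* Only nodes incomparable with $v$ contribute, and they lie on two chains. Assumption A bounds the main term by $2\cdot\frac54\cdot\frac{\rho}{10}$. The remainder is a negligible multiple of $\rho$. So $|\Delta f(E)|\le\rho/2$.

*Case 3: $\lambda_v>0$ in the other state.* Let $u$, of height $h$, be the lowest common ancestor of $v$ and $w$. Remark 1 gives $|\Delta g_u|>1$, so $\rho\ge\ell_h$. All contributing nodes are proper descendants of $u$. Hence $|\Delta f(E)|\le16k\ell_{h-1}\le\rho/2$. □

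## LOWER BOUND

The next lemma gives a linear certificate that an unsaturated subtree makes progress. The certificate tolerates perturbations of norm $K$ that are orthogonal to a subspace of dimension $O(k)$. This is why a short sketch can carry it.

Fix $x$ and $\lambda$. A *multiplier* at $v$ is a triple $(\varphi,\theta_0,\theta_1)\in Y_v\times\mathbb R^2$. Its *profile* at an atom $i$ and its *value* are, respectively,

$$\langle\varphi,a(i)+b(i)\rangle+\theta_0\mu(i)-\theta_1\delta(i)\qquad\text{and}\qquad\langle\varphi,x\rangle+\theta_0-\theta_1(4-\lambda).$$

**Lemma 5** *Let $v$ have height $j\ge0$, and consider the state $G_v(x,\lambda)$. Let $L$ be the span of the vectors $e_w$ and the auxiliary axes of its live nodes. For every $\alpha:V_v\to[-\eta_j,\eta_j]$ there is a multiplier with the following properties.*

*(a) Its profile at each atom $i$ is at least $s(i)+\alpha(i)+K\operatorname{dist}(a(i),L)$.*

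*(b) Its value is at most $\sum_ip_i(s(i)+\alpha(i))$. If the state is not saturated, the value is smaller by at least $\varepsilon_j$.*

*(c) $\|\varphi\|\le C_2(2^j-1)$, $|\theta_0|\le C_2\ell_j$ and $0\le\theta_1\le C_2\ell_j$. If $\lambda=0$, then $\varphi\perp\mathbb R^n$.*

*Proof:* For $j=0$, take $\varphi=0$ and interpolate $s+\alpha$ at the two atoms. Now let $j\ge1$, and abbreviate $\ell=\ell_j$, $\eta=\eta_j$.

*Reduction to letters.* List the letters of positive weight as $i_1,i_2,\dots$ in order of decreasing weight, and let $I_t=\{i_1,\dots,i_t\}$. Put $B(I)=2d\eta|I|^2+\alpha(I)$ and $B(\emptyset)=0$. Define $\alpha^\circ(i_t)=B(I_t)-B(I_{t-1})$, and $\alpha^\circ=3d^3\eta$ on all other letters. Then $0\le\alpha^\circ\le\eta_{j-1}/2$ and

$$\sum_{i\in I}\alpha^\circ(i)\ge B(I)\qquad\forall I\in V_v,$$

with equality for $I=I_t$. The inequality is clear if $I$ contains an unlisted letter. If $I$ consists of listed letters and is not an initial segment, it follows from $\sum_{i_t\in I}(2t-1)\ge|I|^2+2$.

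Only the $I_t$ can have positive weight, so $\sum p(s+\alpha)=\sum p^\circ(s^\circ+\alpha^\circ)$. The distance to $L$ is subadditive. For (a), it therefore suffices that each letter $i\in I$ contribute at least

$$s^\circ(i)+\alpha^\circ(i)+K\operatorname{dist}(a^\circ(i),L) \tag{8}$$

to the profile at $I$. The distance in (8) vanishes for $i\in O\cup\{*\}$.

*The children.* Fix a trial value $\nu\in[0,C_0]$. We choose multipliers $(\varphi^q,\theta_0^q,\theta_1^q)$ at $vq$, for $q=0,1$.

* If $v0$ is live, apply the induction hypothesis to $\alpha^\circ-\nu\zeta^2s$. Do this for $\nu=0$ and $\nu=C_0$ and interpolate, so that the multiplier is affine in $\nu$.
* If $v1$ is live, apply the induction hypothesis to $\alpha^\circ$.
* If a child is not live, give it the multiplier $(0,10^4K\ell_{j-1},0)$.

Put $\varphi'=\varphi^0+\varphi^1$. For $i\in V_{vq}$ we then have

$$\langle\varphi',a(i)+b(i)\rangle+\theta_0^q\mu(i)-\theta_1^q\delta(i)\ge s(i)+\alpha^\circ(i)+K\operatorname{dist}(a^\circ(i),L)-\mathbf 1_{q=0}\,\nu\zeta^2s(i). \tag{9}$$

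For a child that is not live, this follows from Lemma 2(ii) and $\|\varphi'\|\le K$. For a live child, it follows from (a), because the vector of its sibling is orthogonal to $Y_{vq}$. Indeed, either that vector is zero, or both children are live. In the latter case both have leash zero and (c) applies.

*Four multipliers at $v$.* Their contributions are read from the table in Step 4.

1. $M_1=(-\ell^{-1}(\frac13,0,\frac13,0,\frac19),1,0)$. Each $o\in O$ contributes 1, and the other letters contribute 0. The value is 1.

2. $M_2=(0,0,1)$. Each $o\in O$ contributes $-(4-\lambda_o)$, and the other letters contribute 0. The value is $-(4-\lambda)$.

3. $M_3=(\varphi'+\tau/\ell,0,0)$, where $\tau=(\theta_0^0,-\theta_1^0,\theta_0^1,-\theta_1^1,\Lambda_j\alpha^\circ(*))$. A letter from a child contributes the left side of (9). The letter $*$ contributes $\alpha^\circ(*)$, and $o$ contributes $-\langle\tau,\pi(o)\rangle$. The value is $\langle\varphi',x\rangle$.

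4. The last multiplier is needed only if $g_v<(\lambda-1)_+$. In that case $r_v(x)$ is finite. Let $f$ attain it, and set
$$M_4=\big(e_v+\xi+\zeta J_v\psi+\zeta^2\Pi_{Y_{v0}}H_v^{\mathrm T}\psi+\ell^{-1}f(0)(1,0,0,0,0),\ 0,\ 0\big)+f(0)M_1 .$$
Here $f(0)=\zeta^2\langle\psi,H_v\omega_v\rangle$. Each $o$ contributes $\ell g_o$. A letter $i\in V_{v0}$ contributes $\zeta^2s(i)$ if $*\in I$, and $\zeta^2\langle\psi,z(i)\rangle\ge\zeta^2s(i)$ otherwise. The other letters contribute 0. The value is $r_v(x)$.

*Combination.* Apply Lemma 1 at $(\lambda,g_v)$ to $\beta(o)=(\alpha^\circ(o)+\langle\tau,\pi(o)\rangle)/\ell$. This is allowed because $|\beta|\le CK/16^k\le\kappa$. The resulting $\nu_2\in[0,C_0]$ depends continuously on $\nu$, so we may choose $\nu$ with $\nu_2=\nu$. Take

$$M=\ell\nu_0M_1+\ell\nu_1M_2+M_3+\nu M_4,$$

omitting the last term if $\nu=0$. By Lemma 1 and (9), every letter contributes at least (8). This proves (a).

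By the equality case of Lemma 1, the value of $M$ is

$$\sum_{o\in O}p_o^\circ(s^\circ(o)+\alpha^\circ(o))+\langle\tau,\pi(\lambda,g_v)\rangle+\langle\varphi',x\rangle+\nu(r_v(x)-\ell g_v).$$

The two middle terms add up to $p^\circ_*\alpha^\circ(*)$ plus the values of the children's multipliers, weighted by $1-\chi_v$ and $\chi_v$. Here we use that $\langle\varphi^q,x\rangle=0$ unless the weight of that child is 1. By induction, the value of $M$ is at most

$$\sum_ip_i^\circ(s^\circ(i)+\alpha^\circ(i))+\nu(r_v(x)-y_v).$$

An unsaturated child has positive leash, hence weight 1, and lowers this bound by $\varepsilon_{j-1}\ge\varepsilon_j$. The last term is absent if $g_v=(\lambda-1)_+$. Otherwise it is at most $-\varepsilon_j$, by (6) and $\nu\ge1$. This proves (b).

Finally, $\|\varphi-\varphi'\|$, $|\theta_0|/\ell$ and $\theta_1/\ell$ are bounded in terms of $C_0$ alone, and $\theta_1=\ell\nu_1\ge0$. If $\lambda=0$, then $\nu=0$ and both children have leash zero. This proves (c). □

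The next lemma shows that a query chosen without knowledge of a secret cannot start its clock prematurely.

**Lemma 6** *Fix a node $v$, all draws preceding its secret, and a point $x$. With probability at least $1-3e^{-8k}$, the following statements hold in $G_v(x,\lambda)$ for all $\lambda$:*

*(i) $g_v\le1$;*

*(ii) $g_v=0$ if $G_{v0}(x,4)$ is not saturated.*

*Proof:* Let $v$ have height $j$, and let $p$ be the weights of $G_{v0}(x,4)$. Apply Lemma 5 to this state, with $\alpha(i)=0$ if $p_i>0$ and $\alpha(i)=\eta_{j-1}$ otherwise. Put $\hat\varphi=\varphi+\theta_0\omega_v/\ell_j^2$, so that $\|\hat\varphi\|\le C2^k$.

Let $\hat L$ be spanned by $L$, $\omega_v$, $\Pi_{W_{v0}}x$ and the vectors $a(i)+b(i)$ with $p_i>0$. Then $\dim\hat L\le20k$, and $\hat L$ does not depend on the secret of $v$.

Write $H_v=(\Gamma\Gamma^{\mathrm T})^{-1/2}\Gamma$, where $\Gamma$ is Gaussian with $m$ rows and at most $n+5\cdot2^k$ columns. Apply the two standard estimates, with $t=4\sqrt k$. With the stated probability,

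$$\|H_vu\|\ge2^{-k}\|u\|\quad\forall u\in\hat L,\qquad\|\Pi_{U_v}x\|\le\tfrac1{10}\|\Pi_{P_v}x\|. \tag{10}$$

The first inequality yields $\psi$ with $\|\psi\|\le C4^k$ such that $e=H_v^{\mathrm T}\psi-\hat\varphi$ is orthogonal to $\hat L$. In particular, $\|\psi\|,\|e\|\le K$.

The inner product $\langle e,a(i)+b(i)+\mu(i)\omega_v\rangle$ vanishes if $p_i>0$. For the other atoms its absolute value is at most $K\operatorname{dist}(a(i),L)+\eta_k$, because $b(i)$ is negligible. Since $\theta_1\delta(i)\ge0$, Lemma 5(a) shows that $\psi$ is admissible.

Choose $\xi$ of length $1/4$ opposite to the component of $x$ in $P_v\cap U_v^\perp$, or $\xi=0$ if that component vanishes. The second inequality in (10) gives $\langle e_v+\xi+\zeta J_v\psi,x\rangle\le0$. By (4) and Lemma 5(b),

$$r_v(x)\le\zeta^2(\langle\varphi,x\rangle+\theta_0)\le\zeta^2\sum_ip_is(i). \tag{11}$$

The right side, $\sigma_v$ and $\varepsilon_j$ are all negligible, so (5) gives (i).

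If $G_{v0}(x,4)$ is unsaturated, then (11) improves by $\zeta^2\varepsilon_{j-1}=\varepsilon_j$. For $\lambda>1$, consider the state with $g_v=0$, with $G_{v0}(x,4)$ in the left subtree, and with zero in the right subtree. It satisfies (5), so it equals $G_v(x,\lambda)$. For $\lambda\le1$, every state has $g_v=0$. This proves (ii). □

We can now prove the main result. A *method* may evaluate $F$ exactly at adaptively chosen points of $\mathbb R^n$. It may use randomness and unlimited computation.

**Theorem 2** *There are absolute constants $c,C,n_0>0$ with the following property. Let $n\ge n_0$ and $0<\varepsilon\le2^{-Cn^{3/2}}$, and let $\Omega$ be the Euclidean unit ball. For every method that makes at most $2^{c\sqrt n}$ evaluations, there are a norm $\|\cdot\|_*$ and a map $\tilde T:\mathbb R^n\to\Omega$ with*

$$\|x\|\le\|x\|_*\le\sqrt n\,\|x\|,\qquad\|\tilde T(x)-\tilde T(x')\|_*\le(1-\varepsilon)\|x-x'\|_* ,$$

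*on which the method fails in the following sense. For $F=I-\tilde T$, problem (1) has a unique solution, but the method returns a point with $\|F(x)\|\le\varepsilon$ with probability at most $2^{-c\sqrt n}$.*

*Proof:* Number the nodes $1,\dots,N$, where $N=2^k-1$, in the order in which their secrets are drawn. Call $x$ *$t$-typical* if the conclusions of Lemma 6 hold at every node numbered $t$ or higher.

We first show that if $x$ is $t$-typical, then $g_w=0$ in $G(x)$ for all $w>t$. The clock of the node $w-1$ is at most 1, whatever its leash.

* If $w$ has height at least 2, then $w-1$ is the last node in the subtree of $w0$. By Remark 1, $G_{w0}(x,4)$ is unsaturated, so $g_w=0$.
* If $w$ has height 1, then it lies in the right subtree of $w-1$. That subtree has leash zero, so again $g_w=0$.

Let $T_t$ be defined like $T$, but with the equations (5) for $w>t$ replaced by $g_w=0$. This map depends only on the draws up to and including the secret of node $t$. We have just shown that $T(x)=T_t(x)$ for $t$-typical $x$.

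Next, let $x$ be $N$-typical. The clock of node $N$ is at most 1, so $G(x)$ is unsaturated. Choose $w$ with $g_w<(\lambda_w-1)_+$, and choose $f\in\mathcal F_w$ with $f(x)=r_w(x)$. Since $\lambda_w>0$, all positive clocks are at nodes comparable with $w$. By (7) and (6),

$$f(T(x))=f(E^w)\ge y_w\ge f(x)+\varepsilon_k .$$

As $\|\nabla f\|\le2$, this gives

$$\|T(x)-x\|\ge\varepsilon_k/2. \tag{12}$$

Now take a method that evaluates $T$ at most $N-1$ times, and fix its internal randomness. We may assume that it makes exactly $N-1$ evaluations. Run it while answering its $t$-th query $x_t$ with $T_t(x_t)$, and let $x_N$ be its output. Then $x_t$ is determined before the secret of any node $w\ge t$ is drawn.

By Lemma 6, every $x_t$ is $t$-typical, except with total probability at most $3\cdot4^ke^{-8k}$. When all are typical, this run coincides with the run on $T$, and its output satisfies (12). Average over the internal randomness and use Lemma 4. We obtain a realization satisfying Assumption A on which the output violates (12) with probability at most $6\cdot4^ke^{-8k}\le2^{-k}$.

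It remains to rescale. We have $\|T(x)\|\le R$ for all $x$, where $R=4k\ell_k$. Put

$$\tilde T(x)=(1-\varepsilon)T(Rx)/R,\qquad\|\cdot\|_*=3k\|\cdot\|_\diamond .$$

Theorem 1 and $6k\le\sqrt n$ give the two displayed properties. Banach's theorem gives the unique solution, which lies in $\Omega$. One evaluation of $F$ is equivalent to one evaluation of $T$.

Since $\log(R/\varepsilon_k)=O(k^3)$, a suitable $C$ ensures $\varepsilon\le\varepsilon_k/(8R)$. If (12) holds at $Rx$, then $\|F(x)\|\ge\varepsilon_k/(2R)-\varepsilon>\varepsilon$. The theorem follows with $c=10^{-6}$. □

**Remark 3** The difficulty comes from not knowing the norm. If $\|\cdot\|_*$ is given, the centerpoint technique of [6, 7] solves the same problems with $O(n^2\log(n/\varepsilon))$ evaluations. We include the short argument for comparison and claim no novelty for it.

Let $\gamma=\varepsilon^2/8$. Take a smooth convex function $\Phi$ within $\gamma$ of $\|\cdot\|_*$, and a $\gamma$-net $Z$ of $\Omega$ in that norm with $\log|Z|=O(n\log(n/\varepsilon))$. Let $A(x)$ be the intersection of the sets $\operatorname{conv}\{\nabla\Phi(x-z):z\in Z'\}$ over all $Z'\subseteq Z$ with $|Z'|>n|Z|/(n+1)$.

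By Helly's theorem, $A(x)$ is nonempty. The map $A$ has compact convex values and a closed graph, and it points outward on large spheres. Kakutani's theorem therefore gives $x$ with $0\in A(x)$.

Evaluate $F(x)$ and discard every $z$ with $\langle\nabla\Phi(x-z),F(x)\rangle\le0$. This removes at least a fraction $1/(n+1)$ of $Z$. Let $z$ be a net point within $\gamma$ of the solution $x^*$. If $\varepsilon\|x-x^*\|_*>4\gamma$, then $\Phi(\tilde T(x)-z)<\Phi(x-z)$, so $z$ survives by convexity. Otherwise $\tilde T(x)\in\Omega$ has residual at most $\varepsilon$. The second alternative must occur within $O(n\log|Z|)$ rounds.

**Remark 4** Theorem 2 is necessarily a high-accuracy statement, because Picard iteration needs only $O(\varepsilon^{-1}\log(n/\varepsilon))$ evaluations. We do not know whether the exponent $\sqrt n$ is optimal.

## REFERENCES

1. Cao H (2021) A three-term derivative-free projection method for convex constrained monotone equations. *ScienceAsia*, doi: 10.2306/scienceasia1513-1874.2021.018.
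2. Solodov MV, Svaiter BF (1998) A globally convergent inexact Newton method for systems of monotone equations. In *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, pp 355–369.
3. Sikorski K, Tsay CW, Woźniakowski H (1993) An ellipsoid algorithm for the computation of fixed points. *J Complexity* **9**, 181–200.
4. Huang Z, Khachiyan L, Sikorski K (1999) Approximating fixed points of weakly contracting mappings. *J Complexity* **15**, 200–213.
5. Anagnostides I, Farina G, Sandholm T, Zhang BH (2025) A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.
6. Chen X, Li Y, Yannakakis M (2024) Computing a fixed point of contraction maps in polynomial queries. arXiv:2403.19911.
7. Haslebacher S, Lill J, Schnider P, Weber S (2025) Query-efficient fixpoints of $\ell_p$-contractions. arXiv:2503.16089.
8. Daskalakis C, Farina G, Zhang BH (2026) Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$. arXiv:2607.23863.
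9. Oracle complexity lower bounds for approximating fixed points of weakly contractive $\ell_p$ maps (2026). arXiv:2612.31196.
10. Hirsch MD, Papadimitriou CH, Vavasis SA (1989) Exponential lower bounds for finding Brouwer fixed points. *J Complexity* **5**, 379–416.
11. Daskalakis C, Tzamos C, Zampetakis M (2018) A converse to Banach's fixed point theorem and its CLS-completeness. In *Proc 50th ACM STOC*.
12. Nemirovski AS, Yudin DB (1983) *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.
13. Woodworth B, Srebro N (2016) Tight complexity bounds for optimizing composite objectives. *Adv Neural Inf Process Syst* **29**.
14. Bennett CH (1989) Time/space trade-offs for reversible computation. *SIAM J Comput* **18**, 766–776.
15. Lovász L (1983) Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, Springer, pp 235–257.
16. Dasgupta S, Gupta A (2003) An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Struct Algorithms* **22**, 60–65.
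17. Davidson KR, Szarek SJ (2001) Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol 1, North-Holland, pp 317–366.
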